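\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TS}{\mathrm{TSNA}}
\newcommand{\osig}{\overline{\sigma}}

\title{A Short Proof of the Minimax and Bayes Optimality\\ of Two-Stage Neyman Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

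\begin{document}
\maketitle

\begin{abstract}
We study adaptive experiments for choosing between two treatments with exponential-family outcomes. \citet{Kato2025} states that a two-stage Neyman allocation is asymptotically minimax and Bayes optimal for regret, with exact constants. We give a short proof of both properties. Taylor's theorem expands the log-likelihood ratio of any adaptive experiment with a deterministic bound on the remainder. Because a likelihood ratio has mean one, this expansion also yields every normal limit and tail bound that the lower and upper bounds require. No martingale limit theorem, limit experiment, or central limit theorem for adaptive designs is invoked. The original statement is false as printed, owing to errors in the minimax constant and in the second-stage allocation probability. We give counterexamples and prove the corrected statement for the same outcome models, priors, and competing experiments. The original sub-Gaussian assumption is not needed.
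\end{abstract}

\section{Introduction}
An experimenter who must recommend one of two treatments can use early outcomes to decide how to treat later subjects. \citet{Kato2025} argues that one such adjustment is asymptotically enough, for both worst-case and prior-averaged regret. His two-stage Neyman allocation (TSNA) experiment estimates the standard deviations from a pilot, samples in proportion to them, and recommends the treatment with the larger sample mean.

This paper derives that conclusion from one elementary lemma. Section~\ref{sec:tsna} describes the experiment, and Section~\ref{sec:model} gives the model and the lemma. Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds, and Section~\ref{sec:corrections} shows that our corrections are necessary. The appendices contain the complete proofs.

\subsection{Setup}
Treatment $d\in\{1,0\}$ has outcome distribution $P_{d,\mu_d}$, with unknown mean $\mu_d$ in an interval $\M$ and standard deviation $\sigma_d(\mu_d)$. We write $\bmu=(\mu_1,\mu_0)$.

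\paragraph{Adaptive experiment.}
In round $t=1,\dots,T$, the treatment $D_t$ is a measurable function of the earlier observations and a random seed whose law does not depend on $\bmu$. Given the seed and the past, the outcome $Y_t$ has law $P_{D_t,\mu_{D_t}}$. The recommendation $\widehat d_T\in\{1,0\}$ is a measurable function of the seed and all observations. An experiment $\delta$ specifies such rules for every budget $T$, with no further restriction.

\paragraph{Regret.}
The regret of $\delta$ is
\[
R^\delta_T(\bmu)\coloneqq\max(\mu_1,\mu_0)-\E_\bmu\big[\mu_{\widehat d_T}\big],
\]
which is $|\mu_1-\mu_0|$ times the probability of recommending the worse treatment. We evaluate its supremum over $\M^2$ and its average under a prior $H$ with density $h$.

\paragraph{Notation.}
Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let $\Rightarrow$ denote convergence in distribution. Limits in $T$ may be taken along any subsequence of budgets. For $m\in\M$, put
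\[
s(m)\coloneqq\sigma_1(m)+\sigma_0(m),\qquad w^*(m)\coloneqq\sigma_1(m)/s(m).
\]
Let $\osig_d\coloneqq\sup_\M\sigma_d$ and $\kappa\coloneqq\max_{x>0}x\Phi(-x)\approx0.16997$. For $\tau>0$,
\begin{equation}\label{eq:constants}
\max_{u>0}u\Phi(-u/\tau)=\kappa\tau,\qquad
\int_0^\infty2u\Phi(-u/\tau)\dd u=\E\big[(\tau Z)_+^2\big]=\frac{\tau^2}{2}.
\end{equation}

\subsection{Contributions}
We prove that every experiment $\delta$ satisfies
\begin{align*}
\text{(Minimax)}\qquad&\liminf_{T\to\infty}\sqrt T\sup_{\bmu\in\M^2}R_T^\delta(\bmu)\ \ge\ \kappa\max_{m\in\M}s(m),\\
\text{(Bayes)}\qquad&\liminf_{T\to\infty}T\int_{\M^2}R_T^\delta\dd H\ \ge\ \frac12\int_\M s(m)^2h(m,m)\dd m,
\end{align*}
and that the TSNA experiment, with a sufficiently small fixed pilot fraction $r$, attains both constants.

\paragraph{Relation to the original statement.}
The Bayes lower bound and the Bayes optimality as $r\to0$ \citep[Theorem~5.2 and Corollary~6.4]{Kato2025} are proved as stated there. The remaining claims need two corrections. The minimax constant is $\kappa\max_\M s$, in place of $(\osig_1+\osig_0)\Phi(-1)$. For optimality at fixed $r$, the offset $r/(2(1-r))$ in the second-stage probability is replaced by $r/2$. We compute the exact limiting regrets for every offset, so the original design is covered as well.

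\paragraph{What is simpler.}
The argument of \citet{Kato2025} has four probabilistic components: a likelihood expansion based on a martingale law of large numbers, the martingale central limit theorem, the central limit theorem of \citet{Hahn2011} for two-stage designs, and a separate sub-Gaussian deviation bound. Lemma~\ref{lem:tilt} replaces all four, and its proof takes three short paragraphs. The lemma holds uniformly in $\bmu$, so passing from local limits to the global supremum and the prior integral takes only compactness, Fatou's lemma, and dominated convergence. Apart from basic facts on exponential families, integration, and weak convergence, we use only the continuity theorem for moment generating functions.

\section{Literature review}

\paragraph{Neyman allocation.}
Sampling in proportion to standard deviations goes back to \citet{Neyman1934}. \citet{Hahn2011} implement it with a pilot in order to estimate average treatment effects. The design analyzed here is that of \citet{Kato2025}.

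\paragraph{Regret analysis.}
The constant $\kappa$ is familiar from treatment choice with a normal signal \citep{Hirano2009,Tetenov2012}. \citet{Adusumilli2022,Adusumilli2025} proves that Neyman allocation is minimax optimal among adaptive rules in a continuous-time model, and transfers the result to parametric and nonparametric models by local asymptotics. For Bernoulli outcomes, \citet{Komiyama2023} determine the Bayes regret to within a factor of $4.8$. Their lower bound pairs each parameter with the one obtained by exchanging two means. Our pairing is a variance-weighted form of theirs, and our Bayes constant has the same formula as their two-arm upper bound.

\paragraph{Change-of-measure arguments.}
The least favorable perturbation moves the two means in opposite directions, in proportion to their standard deviations, so that both treatments are equally informative. We take this idea from \citet{Adusumilli2022} and \citet[Theorem~4.1 and Remark~4.1]{Armstrong2022}. Armstrong establishes local asymptotic normality under arbitrary designs through quadratic mean differentiability and martingale methods. These two authors treat more general outcome models than ours. Their results are local, so a global regret bound needs tail control in addition. The Gaussian integral in our two-point bound appears, for $x=1$, in Appendix~A of \citet{Kato2025}.

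That a quadratic log-likelihood with nonrandom curvature forces a normal score is a classical principle of Le Cam's theory; see \citet{LeCam1990} and \citet{Geyer2013}. Our contribution is to apply it with a pathwise remainder bound, which makes one expansion serve for both sides of both optimality claims.

\section{Two-stage Neyman allocation}\label{sec:tsna}
Fix a pilot fraction $r\in(0,1)$ and an offset $c\in[0,1/2)$. Let $n=\lceil rT/2\rceil$, and take $T$ large enough that $2\le n\le T/2$.

\subsection{Treatment allocation phase}
\textbf{First stage.} Give each treatment to $n$ subjects and compute the sample standard deviations $\widehat\sigma_1,\widehat\sigma_0$. Set $\widehat w=\widehat\sigma_1/(\widehat\sigma_1+\widehat\sigma_0)$, or $\widehat w=1/2$ if both vanish.

\medskip\noindent
\textbf{Second stage.} In each remaining round, independently assign treatment $1$ with probability $\pi_c(\widehat w)$, where
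\[
\pi_c(z)\coloneqq\frac{(z-c)_+}{(z-c)_++(1-z-c)_+}.
\]
The denominator is at least $1-2c$, so $\pi_c$ is continuous. The original offset is $c=r/(2(1-r))$, which requires $r<1/2$. The corrected offset is $c=r/2$.

\subsection{Treatment choice phase}
Let $\widehat\mu_d$ be the mean of all outcomes observed under treatment $d$. Recommend treatment $1$ if $\widehat\mu_1\ge\widehat\mu_0$, and treatment $0$ otherwise. The tie rule plays no role.

When both means are near $m$, the limiting share of treatment $1$ and the limiting variance of $\sqrt T(\widehat\mu_1-\widehat\mu_0)$ will turn out to be
\begin{equation}\label{eq:v}
w\coloneqq\frac r2+(1-r)\pi_c(w^*),\qquad
v^2\coloneqq\frac{\sigma_1^2}{w}+\frac{\sigma_0^2}{1-w}=s^2\left(1+\frac{(w-w^*)^2}{w(1-w)}\right),
\end{equation}
with all functions evaluated at $m$. If $c=r/2$, then $w$ is the point of $[r/2,1-r/2]$ nearest to $w^*$.

\section{Outcome models}\label{sec:model}

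\begin{definition}[Outcome model]\label{def:model}
For each $d$, let $\xi_d$ be a measure on $\R$, not concentrated at one point, such that $b_d(\theta)=\log\int e^{\theta y}\dd\xi_d(y)$ is finite on an open interval $\Theta_d$. Let $\M\subset b_1'(\Theta_1)\cap b_0'(\Theta_0)$ be a compact interval with nonempty interior $\M^\circ$. The law $P_{d,\mu}$ has $\xi_d$-density $\exp(\theta y-b_d(\theta))$, where $\theta=\theta_d(\mu)\coloneqq(b_d')^{-1}(\mu)$.
\end{definition}

This model is assumed throughout. It is that of \citet[Definition~4.1]{Kato2025} without the sub-Gaussian requirement.\footnote{The introduction of that paper calls $\M$ open, but the definition on which its theorems rest takes $\M$ compact. The remark in Appendix~\ref{app:upper} covers its introductory Gaussian model on an arbitrary interval.} Each $b_d$ is smooth, and its derivatives are the cumulants. Hence $\sigma_d^2=b_d''\circ\theta_d$ is smooth and positive, $\theta_d'=1/\sigma_d^2$, and fourth moments are bounded on $\M$.

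For any experiment and any $\bmu\in\M^2$, define the allocation shares and standardized sums
\[
W_d\coloneqq\frac1T\sum_{t=1}^T\ind[D_t=d],\qquad
X_d\coloneqq\frac1{\sigma_d(\mu_d)\sqrt T}\sum_{t=1}^T\ind[D_t=d](Y_t-\mu_d).
\]
For $a=(a_1,a_0)\in\R^2$, write
\[
a\cdot X=a_1X_1+a_0X_0,\qquad Q(a)=a_1^2W_1+a_0^2W_0.
\]
Consider running the same experiment with each natural parameter $\theta_d(\mu_d)$ shifted by $a_d/(\sigma_d(\mu_d)\sqrt T)$; the shifted means need not lie in $\M$. Let $L_T(a)$ be the likelihood ratio of the resulting law with respect to $\Prob_\bmu$.

\begin{lemma}[Tilting]\label{lem:tilt}
For each $A>0$ there are constants $K,C,T_0$ such that (i) and (ii) hold for every experiment, every $\bmu\in\M^2$, and every $T\ge T_0$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If $|a_1|,|a_0|\le A$, then $\log L_T(a)=a\cdot X-Q(a)/2+\varepsilon_T(a)$, where $|\varepsilon_T(a)|\le K/\sqrt T$ on every sample path.
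\item $\E_\bmu\exp\big(A(|X_1|+|X_0|)\big)\le C$.
\end{enumerate}
Moreover, for every experiment, every fixed $a$, and every sequence $\bmu_T\in\M^2$:
\begin{enumerate}[label=(\roman*),start=3]
\item If $Q(a)$ converges in $\Prob_{\bmu_T}$-probability to a constant $\tau^2$, then $a\cdot X\Rightarrow\N(0,\tau^2)$ under $\Prob_{\bmu_T}$, where $X$ is standardized at $\bmu_T$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:tilt}.

\section{Lower bounds}\label{sec:lower}
The results of this section are proved in Appendix~\ref{app:lower}.

\subsection{Minimax lower bound}
\begin{theorem}[Minimax lower bound]\label{thm:mlower}
Every experiment $\delta$ satisfies
\[
\liminf_{T\to\infty}\sqrt T\sup_{\bmu\in\M^2}R_T^\delta(\bmu)\ge\kappa\max_{m\in\M}s(m).
\]
\end{theorem}

\subsection{Bayes lower bound}
\begin{assumption}\label{asm:prior}
The prior $H$ has a continuous density $h$ on $\M^2$.
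\end{assumption}
This is part of Assumption~5.1 of \citet{Kato2025}, where $h$ is called $h_{10}$.

\begin{theorem}[Bayes lower bound]\label{thm:blower}
Under Assumption~\ref{asm:prior}, every experiment $\delta$ satisfies
\[
\liminf_{T\to\infty}T\int_{\M^2}R_T^\delta\dd H\ge\frac12\int_\M s(m)^2h(m,m)\dd m.
\]
\end{theorem}
Kato writes the constant as $\frac14\sum_d\int s(m)^2h_d(m\mid m)\dd H_{1-d}(m)$, where $h_d$ is the conditional density of $\mu_d$ and $H_{1-d}$ is the marginal law of the other mean. The two forms agree because $h_d(m\mid m)\dd H_{1-d}(m)=h(m,m)\dd m$.

\subsection{Approach to the proof}
We move away from the diagonal along the lines
\[
\psi(m,\Delta)\coloneqq\big(m+w^*(m)\Delta,\ m-(1-w^*(m))\Delta\big),
\]
on which the difference of the means is $\Delta$. To first order, these lines correspond to tilts $a=(x,-x)$. For such tilts $Q(a)=x^2(W_1+W_0)=x^2$, so Lemma~\ref{lem:tilt}(iii) applies to every experiment.

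\begin{lemma}[Two-point bound]\label{lem:pair}
Fix $m\in\M^\circ$ and $u>0$, and let $\bmu^\pm=\psi(m,\pm u/\sqrt T)$. Every experiment $\delta$ satisfies
\[
\liminf_{T\to\infty}\sqrt T\big(R_T^\delta(\bmu^+)+R_T^\delta(\bmu^-)\big)\ge2u\,\Phi\big(-u/s(m)\big).
\]
\end{lemma}
Maximizing over $(m,u)$ gives Theorem~\ref{thm:mlower}, and integrating gives Theorem~\ref{thm:blower}.

\section{Upper bounds and asymptotic optimality}\label{sec:upper}
The two theorems below hold for all $r\in(0,1)$ and $c\in[0,1/2)$, with $v$ as in \eqref{eq:v}. The results of this section are proved in Appendix~\ref{app:upper}.

\subsection{Worst-case regret}
\begin{theorem}[Worst-case regret]\label{thm:mupper}
\[
\lim_{T\to\infty}\sqrt T\sup_{\bmu\in\M^2}R_T^\TS(\bmu)=\kappa\max_{m\in\M}v(m).
\]
\end{theorem}

\subsection{Average regret and optimality}
\begin{theorem}[Average regret]\label{thm:bupper}
Under Assumption~\ref{asm:prior},
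\[
\lim_{T\to\infty}T\int_{\M^2}R_T^\TS\dd H=\frac12\int_\M v(m)^2h(m,m)\dd m.
\]
\end{theorem}

\begin{corollary}[Asymptotic minimax and Bayes optimality]\label{cor:opt}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $c=r/2$ and $r/2\le\min(w^*,1-w^*)$ on $\M$, then the TSNA experiment attains the minimax lower bound, and it attains the Bayes lower bound for every prior satisfying Assumption~\ref{asm:prior}.
\item With either the original or the corrected offset, the limits in Theorems~\ref{thm:mupper} and~\ref{thm:bupper} converge to the respective lower bounds as $r\to0$.
\item If $c=r/2$ and $r/2\le\min_d\osig_d/(\osig_1+\osig_0)$, then the worst-case limit is at most $\kappa(\osig_1+\osig_0)$. This equals the minimax lower bound when $\sigma_1$ and $\sigma_0$ have a common maximizer.
\end{enumerate}
\end{corollary}
The conditions on $r$ in (a) and (c) are those of Kato's Theorems~6.3 and~6.1, respectively. Both hold for all sufficiently small $r$.

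\subsection{Approach to the proof}
We rescale the whole parameter space. On $I_T\coloneqq\{(m,u):m\in\M,\ m+u/\sqrt T\in\M\}$, define
\[
\rho_T(m,u)\coloneqq\sqrt T\,R_T^\TS\big(m+u/\sqrt T,\ m\big).
\]
Parts (ii) and (iii) of Lemma~\ref{lem:tilt} give an envelope and a limit for this function.

\begin{lemma}[Rescaled regret]\label{lem:local}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item There are $C,\gamma>0$ such that $\rho_T(m,u)\le C|u|e^{-\gamma|u|}$ on $I_T$ for all large $T$.
\item If $(m_T,u_T)\in I_T$ converges to $(m,u)\in\M\times\R$, then $\rho_T(m_T,u_T)\to|u|\,\Phi(-|u|/v(m))$.
\end{enumerate}
\end{lemma}
Again, one theorem follows by maximizing and the other by integrating.

\section{On the minimax constant and the allocation ratio}\label{sec:corrections}
The following examples satisfy the hypotheses of \citet{Kato2025} and show why the printed statements cannot be proved.

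\paragraph{The factor $\Phi(-1)$.}
For Gaussian outcomes with unit variances, Theorem~\ref{thm:mlower} gives the lower bound $2\kappa\ge\frac32\Phi(-\frac34)>0.339$. Kato's Theorem~6.1 claims the upper bound $2\Phi(-1)<0.318$. Its proof takes $x=1$ to maximize $x\Phi(-x)$, but the derivative there is $\Phi(-1)-\phi(1)<0$.

\paragraph{The factor $\osig_1+\osig_0$.}
Let the outcomes of treatments $1$ and $0$ take values in $\{0,2\}$ and $\{-1,1\}$, respectively, and let $\M=[0.1,0.9]$. Then $\sigma_1^2(m)=m(2-m)$ and $\sigma_0^2(m)=1-m^2$, so $s^2\le2(\sigma_1^2+\sigma_0^2)\le3$. Corollary~\ref{cor:opt}(a) gives an experiment whose worst-case limit is at most $\sqrt3\,\kappa<0.295$. Kato's Theorem~5.1 claims the lower bound $2\sqrt{0.99}\,\Phi(-1)>0.315$. Hard instances have nearly equal means, so the two standard deviations must be evaluated at a common point.

\paragraph{The offset.}
Take Gaussian outcomes with $\sigma_1=2$ and $\sigma_0=1$, a uniform prior, and $r=1/3$. The original offset is $c=1/4$, which gives $w=13/18$, whereas $w^*=2/3$. Hence $v^2=594/65>9=s^2$. By Theorems~\ref{thm:mupper} and~\ref{thm:bupper}, this design misses both optimal constants. In particular, Kato's Theorem~6.3 fails at this $r$.

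\section{Conclusion}
With the corrections above, two-stage Neyman allocation is asymptotically minimax and Bayes optimal among all adaptive experiments. Both claims follow from a Taylor expansion of the log-partition function and the identity $\E_\bmu L_T(a)=1$. The quadratic term of the expansion is constant in the lower bounds because of the choice of alternatives, and asymptotically constant in the upper bounds because the allocation converges.

\appendix

\section{Proof of the tilting lemma (Lemma~\ref{lem:tilt})}\label{app:tilt}
We use the continuity theorem of \citet{Curtiss1942} in the following form. If the moment generating functions of real random variables $V_T$ are finite on $[-1,1]$ for all large $T$, and converge pointwise there to $e^{\lambda^2\tau^2/2}$, then $V_T\Rightarrow\N(0,\tau^2)$.

\begin{proof}
(i) Abbreviate $\theta_d=\theta_d(\mu_d)$, $\sigma_d=\sigma_d(\mu_d)$, and $z_d=a_d/(\sigma_d\sqrt T)$. Since $\M$ is compact, there is $T_0$ such that, for $T\ge T_0$, both $\theta_d$ and $\theta_d+z_d$ lie in a compact subinterval of $\Theta_d$ that does not depend on $\bmu$, $a$, or $T$. The seed has the same law under both parameters, so $L_T(a)$ is the product of the $T$ conditional likelihood ratios of the outcomes. Thus
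\begin{align*}
\log L_T(a)&=\sum_d\sum_{t:D_t=d}\big(z_dY_t-b_d(\theta_d+z_d)+b_d(\theta_d)\big)\\
&=a\cdot X-\sum_dTW_d\big[b_d(\theta_d+z_d)-b_d(\theta_d)-z_d\mu_d\big].
\end{align*}
By Taylor's theorem, the bracket equals $\sigma_d^2z_d^2/2+O(|z_d|^3)=a_d^2/(2T)+O(T^{-3/2})$, with a constant depending only on $A$ and the model. Since $W_1+W_0=1$, this proves (i).

(ii) We have $\E_\bmu L_T(a)=1$ and $Q(a)\le A^2$, so (i) gives $\E_\bmu e^{a\cdot X}\le e^{A^2/2+K}$. Sum this over the four vectors $a\in\{-A,A\}^2$.

(iii) Apply (i) and (ii) with $A>2\max_d|a_d|$, and fix $|\lambda|\le1$. Then $L_T(\lambda a)=e^{\lambda a\cdot X}G_T$, where $G_T=\exp(-\lambda^2Q(a)/2+\varepsilon_T(\lambda a))$. The variables $G_T$ are uniformly bounded and converge in probability to $g=e^{-\lambda^2\tau^2/2}$, hence also in $L^2$. By the Cauchy--Schwarz inequality and (ii),
\[
\big|1-g\,\E_{\bmu_T}e^{\lambda a\cdot X}\big|
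=\big|\E_{\bmu_T}\big[e^{\lambda a\cdot X}(G_T-g)\big]\big|
\le\sqrt C\,\|G_T-g\|_2\to0.
\]
So $\E_{\bmu_T}e^{\lambda a\cdot X}\to e^{\lambda^2\tau^2/2}$, and the continuity theorem applies.
\end{proof}

\section{Proof of the lower bounds (Theorems~\ref{thm:mlower} and~\ref{thm:blower})}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Work under $\Prob_{(m,m)}$ and put $x=u/s(m)$. Then
\[
\bmu^\pm=(m,m)\pm\frac{x}{\sqrt T}\big(\sigma_1(m),-\sigma_0(m)\big),
\]
and both points lie in $\M^2$ for large $T$. Their likelihood ratios are $L^\pm=L_T(a^\pm)$, where $a_d^\pm=\sigma_d(m)\sqrt T\,(\theta_d(\mu_d^\pm)-\theta_d(m))$. Since $\theta_d'=1/\sigma_d^2$, we have $a^\pm\to\pm(x,-x)$. The $X_d$ are bounded in probability by Lemma~\ref{lem:tilt}(ii), so part (i) gives
\[
\log L^\pm=\pm x(X_1-X_0)-x^2/2+o_{\Prob}(1).
\]
Because $Q(1,-1)=1$, part (iii) gives $X_1-X_0\Rightarrow Z$. Therefore $\min(L^+,L^-)\Rightarrow e^{-x|Z|-x^2/2}$. Now
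\[
\sqrt T\big(R_T^\delta(\bmu^+)+R_T^\delta(\bmu^-)\big)
=u\,\E\big[\ind[\widehat d_T=0]L^++\ind[\widehat d_T=1]L^-\big]
\ge u\,\E\min(L^+,L^-).
\]
By Fatou's lemma for convergence in distribution, the lower limit is at least
\[
u\,\E e^{-x|Z|-x^2/2}=2u\int_0^\infty\phi(z+x)\dd z=2u\,\Phi(-x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlower}]
The worst-case regret is at least the mean of the regrets at $\bmu^+$ and $\bmu^-$. By Lemma~\ref{lem:pair}, the lower limit in the theorem is at least $u\Phi(-u/s(m))$ for all $u>0$ and $m\in\M^\circ$. Take the supremum, using \eqref{eq:constants} and the continuity of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blower}]
Extend $h$ and $R_T^\delta$ by zero outside $\M^2$, and choose $\eta>0$ with $\eta\max_\M|(w^*)'|<1$. The smooth map $\psi$ is injective on $\M^\circ\times(-\eta,\eta)$: the difference of its coordinates is $\Delta$, and for fixed $\Delta$ its first coordinate is strictly increasing in $m$. Its Jacobian determinant has absolute value $1+\Delta(w^*)'(m)>0$. In these coordinates the prior density is
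\[
q(m,\Delta)=h(\psi(m,\Delta))\big(1+\Delta(w^*)'(m)\big),
\]
which tends to $h(m,m)$ as $\Delta\to0$. Restrict the prior integral to the image of $\M^\circ\times(-\eta,\eta)$ and substitute $\Delta=\pm u/\sqrt T$. With $\bmu^\pm=\psi(m,\pm u/\sqrt T)$, we obtain
\[
T\int R_T^\delta\dd H\ge\int_{\M^\circ}\int_0^{\eta\sqrt T}
\sqrt T\big(R_T^\delta(\bmu^+)+R_T^\delta(\bmu^-)\big)\min_\pm q\big(m,\pm u/\sqrt T\big)\dd u\dd m.
\]
By Fatou's lemma, Lemma~\ref{lem:pair}, and \eqref{eq:constants}, the lower limit is at least
\[
\int_\M h(m,m)\int_0^\infty2u\,\Phi\big(-u/s(m)\big)\dd u\dd m=\frac12\int_\M s(m)^2h(m,m)\dd m.\qedhere
\]
\end{proof}

\section{Proof of the upper bounds (Theorems~\ref{thm:mupper} and~\ref{thm:bupper})}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
At $\bmu=(m+u/\sqrt T,m)$, set
\[
U_T\coloneqq\sqrt T(\widehat\mu_1-\widehat\mu_0)-u=\frac{\sigma_1(\mu_1)}{W_1}X_1-\frac{\sigma_0(\mu_0)}{W_0}X_0.
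\]
The recommendation rule gives
\begin{equation}\label{eq:rho}
\rho_T(m,u)=
\begin{cases}
u\,\Prob_\bmu(U_T<-u),&u\ge0,\\
|u|\,\Prob_\bmu(U_T\ge|u|),&u<0.
\end{cases}
\end{equation}

(i) The first stage ensures $W_d\ge r/2$. Hence $\gamma|U_T|\le|X_1|+|X_0|$ for $\gamma=r/(2\max_d\osig_d)$. Markov's inequality and Lemma~\ref{lem:tilt}(ii) with $A=1$ give $\Prob_\bmu(|U_T|\ge|u|)\le Ce^{-\gamma|u|}$.

(ii) Work under $\bmu_T=(m_T+u_T/\sqrt T,m_T)$, which tends to $(m,m)$. For each treatment, the first-stage averages of $Y_t$ and $Y_t^2$ have variance $O(1/T)$. By Chebyshev's inequality, $\widehat\sigma_d\to\sigma_d(m)$, and so $\widehat w\to w^*(m)$, in probability. Given the first stage, $TW_1-n$ is binomial with parameters $T-2n$ and $\pi_c(\widehat w)$. Chebyshev's inequality and the continuity of $\pi_c$ then give $W_1\to w(m)$ in probability. For the fixed vector
\[
a=\left(\frac{\sigma_1(m)}{w(m)},\ -\frac{\sigma_0(m)}{1-w(m)}\right),
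\]
it follows that $Q(a)\to v(m)^2$ in probability. Also $U_T=a\cdot X+o_{\Prob}(1)$, because the $X_d$ are bounded in probability. By Lemma~\ref{lem:tilt}(iii), $U_T\Rightarrow v(m)Z$. This limit has no atoms, so the claim follows from \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mupper}]
The scaled worst-case regret is $\sup_{I_T}\rho_T$. Choose $(m_T,u_T)\in I_T$ at which $\rho_T$ is within $1/T$ of this supremum. Every subsequence has a further subsequence along which either $|u_T|\to\infty$ or $(m_T,u_T)$ converges. In the first case $\rho_T(m_T,u_T)\to0$ by Lemma~\ref{lem:local}(i). In the second, its limit is at most $\kappa\max_\M v$ by Lemma~\ref{lem:local}(ii) and \eqref{eq:constants}. This bounds the upper limit.

Conversely, each fixed $(m,u)\in\M^\circ\times(0,\infty)$ eventually lies in $I_T$, so the lower limit is at least $u\Phi(-u/v(m))$. The supremum of these values is $\kappa\max_\M v$.
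\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bupper}]
Substituting $\bmu=(m+u/\sqrt T,m)$ gives
\[
T\int R_T^\TS\dd H=\iint_{I_T}\rho_T(m,u)\,h\big(m+u/\sqrt T,m\big)\dd u\dd m.
\]
Extend the integrand by zero to $\M\times\R$. By Lemma~\ref{lem:local}, it is bounded by the integrable function $C\|h\|_\infty|u|e^{-\gamma|u|}$, and for $m\in\M^\circ$ it converges to $|u|\Phi(-|u|/v(m))h(m,m)$. Dominated convergence and \eqref{eq:constants} give the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
In (a), $w=w^*$, so $v=s$ by \eqref{eq:v}. In (b), $c\to0$ and $w^*$ is bounded away from $0$ and $1$, so $w\to w^*$ and $v\to s$ uniformly on $\M$. In (c), $w(m)$ minimizes the convex function $z\mapsto\sigma_1^2(m)/z+\sigma_0^2(m)/(1-z)$ over $[r/2,1-r/2]$. This interval contains $\osig_1/(\osig_1+\osig_0)$, where the function is at most $(\osig_1+\osig_0)^2$.
\end{proof}

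\begin{remark}[Gaussian outcomes on an arbitrary interval]
For Gaussian outcomes with fixed variances, $\M$ need not be compact. Lemma~\ref{lem:tilt} holds on $\R^2$ with $\varepsilon_T=0$, the functions $w^*$, $s$, and $v$ are constant, and $\rho_T(m,u)$ does not depend on $m$. The only remaining use of compactness is the domination in Theorem~\ref{thm:bupper}. Kato's Assumption~5.1 makes the conditional densities $h_1(\cdot\mid m)$ uniformly equicontinuous. Since they integrate to one, they share a bound $B$. We may therefore replace $\|h\|_\infty$ by $B\,p_0(m)$, where $p_0$ is the marginal density of $\mu_0$.
\end{remark}

\end{document}
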